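\documentclass{iopart}

\usepackage{iopams}

\begin{document}

\title{A short derivation of the null distribution of the Hausman test for angular power spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Polenta \etal introduced a test for residual noise bias in multi-detector CMB maps, based on the difference between the auto- and cross-power spectrum estimators. We give a short, complete proof of their analytic results, including the convergence of the test process to Brownian motion. One trace formula yields all the variances. The test statistic is a combination of independent chi-square variables, and replacing each of them by the Gaussian variable with the same quantile turns the test process into a sampled Brownian motion. Kolmogorov's inequality shows that the replacement is negligible. No higher cumulants, triangular-array limit theorems or tightness criteria are needed, and the error does not depend on the noise spectra or on the number of detectors.
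\end{abstract}

\section{Introduction}

Much of the cosmological content of the cosmic microwave background (CMB) is read from the angular power spectrum of its anisotropies. From COBE \cite{smoot} to BOOMERanG \cite{debe} and WMAP \cite{hinshaw}, this spectrum was measured on ever finer angular scales. On the finest scales of any experiment the detector noise rivals the signal, so that a small error in the noise model can bias the result appreciably.

There are two simple ways of removing the noise. Pseudo-$C_\ell$ methods \cite{hivon} subtract a model of its spectrum, while the cross-power spectrum \cite{hinshaw} uses only products of maps from different detectors. Polenta \etal \cite{polenta} computed the variances of both estimators and, following the principle of Hausman \cite{hausman}, used their difference to test the noise model. Their main result is that the normalized differences, summed over multipoles, converge to Brownian motion when the model is correct. The test was reviewed in \cite{cabella} and adapted to spin needlets in \cite{geller}. It is also treated in section 8.3 of \cite{mp}, which we have not been able to consult.

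In \cite{polenta} the variances are found by expanding products of harmonic coefficients and counting overlapping pairs of detectors. The functional limit is only sketched there, and is described as standard in \cite{cabella}. The usual way to complete it is to bound a higher moment uniformly in the multipole, and then to establish finite-dimensional convergence and tightness, or to quote the invariance principle of Prokhorov \cite{prok}, which contains both steps.

We show here that all of this can be avoided. Our proof of the functional limit rests on the central limit theorem for independent, identically distributed variables, Fatou's lemma and Kolmogorov's inequality. The ideas are classical. Diagonalizing a Gaussian quadratic form is a textbook device, applied to multi-instrument cross-spectra in \cite{baud}. The mean square convergence of quantile couplings is discussed in \cite{mallows}, and their use in proving invariance principles in \cite{major}. What we add is the observation that the test statistic comes already divided into chi-square blocks of growing size, and that coupling these blocks gives an error in which the noise spectra do not appear.

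The paper is arranged as follows. Section~\ref{sec:ps} obtains the moments of the estimators, and section~\ref{sec:haus} states and proves the limit theorem. The rest is not needed for that proof: section~\ref{sec:corr} deals with correlated detectors, section~\ref{sec:fin} gives finite-sample bounds based on an estimate proved in the appendix, and section~\ref{sec:con} concludes.

\section{Power spectrum estimators}
\label{sec:ps}

We work in the setting of \cite{polenta}. There are $k\geq 2$ full sky maps, with harmonic coefficients
\begin{equation}
d^i_{\ell m}=a_{\ell m}+a^{N_i}_{\ell m},\qquad i=1,\dots,k .
\end{equation}
The signal and the $k$ noise fields are independent, centred, Gaussian and isotropic, with spectra $C_\ell$ and $C_\ell^{N_i}$. The estimators depend only on the sums $\sum_m d^i_{\ell m}\overline{d^j_{\ell m}}$, which are the same in every orthonormal basis of the harmonics of degree $\ell$. We therefore use real harmonics. All the $a_{\ell m}$ and $a^{N_i}_{\ell m}$ are then independent real Gaussian variables, with variances $C_\ell$ and $C_\ell^{N_i}$.

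When $\ell$ is fixed we write $n=2\ell+1$ and $N_i=C_\ell^{N_i}$. The $n$ vectors $x_m=(d^1_{\ell m},\dots,d^k_{\ell m})^T$ are independent, with covariance
\begin{equation}
\Sigma=C_\ell\,\mathbf{1}\mathbf{1}^T+D,\qquad D=\mathrm{diag}(N_1,\dots,N_k),
\label{sigma}
\end{equation}
where $\mathbf{1}=(1,\dots,1)^T$. For a symmetric $k\times k$ matrix $A$, define
\begin{equation}
Q_\ell(A)=\frac1n\sum_{m=-\ell}^{\ell}x_m^TAx_m .
\end{equation}

Choose an orthogonal matrix $O$ with $O^T\Sigma^{1/2}A\Sigma^{1/2}O=\mathrm{diag}(\lambda_1,\dots,\lambda_k)$. In distribution, $x_m=\Sigma^{1/2}O\xi_m$, where all the components $\xi_{mj}$ are independent standard Gaussian variables. Since then $x_m^TAx_m=\sum_j\lambda_j\xi_{mj}^2$, we have
\begin{equation}
Q_\ell(A)\stackrel{d}{=}\mathrm{tr}(A\Sigma)+\sqrt{\frac2n}\,\sum_{j=1}^k\lambda_jY_j,
\qquad Y_j=\frac{1}{\sqrt{2n}}\sum_{m=-\ell}^{\ell}(\xi_{mj}^2-1).
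\label{rep}
\end{equation}
The $Y_j$ are independent $\chi^2_n$ variables, standardized to mean zero and variance one. Hence $Q_\ell(A)$ has mean $\mathrm{tr}(A\Sigma)$ and variance $(2/n)\sum_j\lambda_j^2=(2/n)\,\mathrm{tr}(A\Sigma A\Sigma)$. Inserting (\ref{sigma}) gives
\begin{eqnarray}
\fl \langle Q_\ell(A)\rangle=C_\ell\,\mathbf{1}^TA\mathbf{1}+\sum_iA_{ii}N_i, \label{mean}\\
\fl \mathrm{Var}\{Q_\ell(A)\}=\frac2n\Big\{C_\ell^2(\mathbf{1}^TA\mathbf{1})^2+2C_\ell\sum_i(A\mathbf{1})_i^2N_i+\sum_{i,j}A_{ij}^2N_iN_j\Big\}. \label{var}
\end{eqnarray}
Equation (\ref{mean}) uses only the second moments in (\ref{sigma}), so it holds without Gaussianity. The variances of the estimators now follow by substitution in (\ref{var}).

\subsection{The auto-power spectrum}

This estimator is the spectrum of the average map, less the expected noise:
\begin{equation}
\widehat C_\ell=Q_\ell(\widehat A)-\frac1{k^2}\sum_iN_i,\qquad \widehat A_{ij}=\frac1{k^2}.
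\label{auto}
\end{equation}
Every row of $\widehat A$ sums to $1/k$. Thus $\langle\widehat C_\ell\rangle=C_\ell$ and
\begin{equation}
\fl \mathrm{Var}\{\widehat C_\ell\}=\frac2n\Big\{C_\ell^2+\frac{2C_\ell}{k^2}\sum_iN_i+\frac1{k^4}\sum_{i,j}N_iN_j\Big\}.
\label{varauto}
\end{equation}

\subsection{The cross-power spectrum}

The average of the cross-spectra of all pairs of distinct detectors is
\begin{equation}
\widetilde C_\ell=Q_\ell(\widetilde A),\qquad \widetilde A_{ii}=0,\qquad \widetilde A_{ij}=\frac1{k(k-1)}\quad(i\neq j).
\end{equation}
Again every row sums to $1/k$. As the diagonal vanishes, $\langle\widetilde C_\ell\rangle=C_\ell$ whatever the noise spectra, and
\begin{equation}
\fl \mathrm{Var}\{\widetilde C_\ell\}=\frac2n\Big\{C_\ell^2+\frac{2C_\ell}{k^2}\sum_iN_i+\frac{2}{k^2(k-1)^2}\sum_{i<j}N_iN_j\Big\}.
\label{varcross}
\end{equation}
The variance for a single pair is the case $k=2$. Subtracting (\ref{varauto}) from (\ref{varcross}), we find
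\begin{equation}
\fl \mathrm{Var}\{\widetilde C_\ell\}-\mathrm{Var}\{\widehat C_\ell\}=\frac{2}{nk^4}\Big\{\frac{4k-2}{(k-1)^2}\sum_{i<j}N_iN_j-\sum_iN_i^2\Big\},
\end{equation}
which equals $2N^2/\{nk^2(k-1)\}$ when every $N_i$ equals $N$.

\section{The Hausman test}
\label{sec:haus}

The null hypothesis is that the noise spectra subtracted in (\ref{auto}) are the true ones. The test is based on
\begin{equation}
G_\ell=\widehat C_\ell-\widetilde C_\ell=Q_\ell(\Delta)-\frac1{k^2}\sum_iN_i,\qquad \Delta=\widehat A-\widetilde A .
\end{equation}
The matrix $\Delta$ has diagonal entries $1/k^2$ and off-diagonal entries $-1/\{k^2(k-1)\}$, and its rows sum to zero. Because $\Delta\mathbf{1}=0$, the signal cancels identically: \emph{$G_\ell$ is a function of the noise at multipole $\ell$ alone.} In particular, the $G_\ell$ are independent. By (\ref{mean}) and (\ref{var}), $G_\ell$ has mean zero and variance
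\begin{equation}
\sigma_\ell^2=\frac{2}{nk^4}\Big\{\sum_iN_i^2+\frac{2}{(k-1)^2}\sum_{i<j}N_iN_j\Big\}.
\label{varG}
\end{equation}
The statistics of \cite{polenta} are
\begin{equation}
H_\ell=\frac{G_\ell}{\sigma_\ell},\qquad B_L(r)=\frac1{\sqrt L}\sum_{\ell=1}^{[Lr]}H_\ell,\qquad 0\leq r\leq1,
\end{equation}
with $[\cdot]$ the integer part. For these to be defined, at each $\ell$ at least one $N_i$ must be positive. We make no other assumption on the spectra. The process $B_L$ is centred, and its covariance is $[L\min(r_1,r_2)]/L$.

In what follows $Z$ is a standard Gaussian variable, $\Phi$ is its distribution function, and $B$ is a standard Brownian motion.

\medskip
\noindent\textbf{Theorem} (Polenta \etal \cite{polenta}). \textit{Under the null hypothesis, $H_\ell\to Z$ in distribution as $\ell\to\infty$, and $B_L\Rightarrow B$ as $L\to\infty$, in the space $D[0,1]$ with the Skorokhod topology.}

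\medskip
\noindent\textit{Proof.} \textit{Step 1: a single chi-square variable.} Let $F_n$ be the distribution function of $(\chi^2_n-n)/\sqrt{2n}$, and put $T_n=F_n^{-1}\circ\Phi$. Then $T_n(Z)$ has distribution $F_n$, with mean zero and variance one. We claim that
\begin{equation}
\delta_n:=\langle(T_n(Z)-Z)^2\rangle\to0\qquad\mbox{as }n\to\infty .
\label{delta}
\end{equation}
A $\chi^2_n$ variable is a sum of $n$ independent copies of $Z^2$, so $F_n\to\Phi$ by the ordinary central limit theorem. Given $z$ and $\varepsilon>0$, for large $n$ we thus have $F_n(z-\varepsilon)<\Phi(z)<F_n(z+\varepsilon)$, whence $|T_n(z)-z|<\varepsilon$. So $T_n(Z)\to Z$ pointwise, and Fatou's lemma gives $\liminf_n\langle(T_n(Z)+Z)^2\rangle\geq\langle(2Z)^2\rangle=4$. Since $\delta_n=4-\langle(T_n(Z)+Z)^2\rangle$, the claim follows.

\smallskip
\textit{Step 2: a single multipole.} By (\ref{rep}), $H_\ell$ is distributed as $\sum_jw_{\ell j}Y_j$ for some constants $w_{\ell j}$, and $\sum_jw_{\ell j}^2=1$ because $H_\ell$ has unit variance. The $H_\ell$ are independent, and the theorem concerns only their joint distribution. We may therefore take independent standard Gaussian variables $Z_{\ell j}$ and set
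\begin{equation}
H_\ell=\sum_{j=1}^kw_{\ell j}\,T_{2\ell+1}(Z_{\ell j}),\qquad Z_\ell=\sum_{j=1}^kw_{\ell j}\,Z_{\ell j}.
\end{equation}
The $Z_\ell$ are independent and exactly standard Gaussian. The variables $T_{2\ell+1}(Z_{\ell j})-Z_{\ell j}$ are independent and centred. Hence so are the differences $H_\ell-Z_\ell$, and
\begin{equation}
\langle(H_\ell-Z_\ell)^2\rangle=\sum_jw_{\ell j}^2\,\delta_{2\ell+1}=\delta_{2\ell+1}.
\label{key}
\end{equation}
With (\ref{delta}), this proves the first assertion.

\smallskip
\textit{Step 3: the sum over multipoles.} Let $W_L(r)=L^{-1/2}\sum_{\ell=1}^{[Lr]}Z_\ell$. Kolmogorov's inequality states that the largest absolute partial sum of finitely many independent centred variables exceeds $t$ with probability at most $t^{-2}$ times the sum of their variances. By (\ref{key}) and (\ref{delta}), for every $\varepsilon>0$,
\begin{equation}
P\Big\{\sup_r|B_L(r)-W_L(r)|>\varepsilon\Big\}\leq\frac1{\varepsilon^2L}\sum_{\ell=1}^L\delta_{2\ell+1}\to0 .
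\label{kol}
\end{equation}
Now $W_L$ has exactly the distribution of the process $r\mapsto B([Lr]/L)$, which converges uniformly to $B$ because Brownian paths are continuous. The Skorokhod distance is at most the uniform distance. So, for every bounded, uniformly continuous $f$ on $D[0,1]$, we have $\langle f(W_L)\rangle\to\langle f(B)\rangle$, while (\ref{kol}) gives $\langle f(B_L)-f(W_L)\rangle\to0$. Thus $\langle f(B_L)\rangle\to\langle f(B)\rangle$ for all such $f$, which is the convergence $B_L\Rightarrow B$ (\cite{bill}, theorem 2.1). \hfill$\square$

\medskip
Since $G_\ell$ does not involve the signal, the theorem also holds when the signal is not Gaussian or not isotropic.

The three test statistics used in \cite{polenta} are
\begin{equation}
\fl s_1=\sup_rB_L(r),\qquad s_2=\sup_r|B_L(r)|,\qquad s_3=\int_0^1B_L^2(r)\,dr .
\end{equation}
These functionals are continuous on $D[0,1]$ at every continuous path, so each statistic converges in distribution to the same functional of $B$. The classical laws of $\sup B$ and $\sup|B|$ \cite{borsal} then give, for $x>0$,
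\begin{eqnarray}
\fl \lim_{L\to\infty}P\{s_1>x\}=2P\{Z>x\},\\
\fl \lim_{L\to\infty}P\{s_2\leq x\}=\frac1{\sqrt{2\pi}}\sum_{j=-\infty}^{\infty}\int_{-x}^x\Big[e^{-(z+4jx)^2/2}-e^{-(z+2x+4jx)^2/2}\Big]dz .
\end{eqnarray}
In \cite{polenta} the last series is printed as the probability of the complementary event; this is a misprint, as the series tends to one when $x\to\infty$.

\section{Correlated detectors}
\label{sec:corr}

A component common to all the detectors is annihilated by $\Delta$, just as the signal is. This gives, for every $k$, the cancellation found in \cite{polenta} for $k=2$.

More generally, let the noise vectors remain Gaussian and independent over $(\ell,m)$, but with an arbitrary covariance matrix $D_\ell$. Equation (\ref{rep}) holds for any covariance, so the theorem and its proof apply unchanged to
\begin{equation}
H_\ell=\frac{Q_\ell(\Delta)-\mathrm{tr}(\Delta D_\ell)}{\{(2/n)\,\mathrm{tr}(\Delta D_\ell\Delta D_\ell)\}^{1/2}},
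\end{equation}
provided that the denominator is not zero. Correlations can change the centring as well as the variance. For example, an additional independent component with spectrum $\gamma_\ell$, shared by exactly two detectors, adds $2(k-2)\gamma_\ell/\{k^2(k-1)\}$ to $\mathrm{tr}(\Delta D_\ell)$. This vanishes only for $k=2$.

\section{Finite-sample bounds}
\label{sec:fin}

The behaviour at finite $L$ was explored in \cite{polenta} by simulation, and the coupling allows us to bound it. We show in the appendix that $\delta_n\leq2/n$. As $2/(2\ell+1)\leq\log(1+1/\ell)$, inequality (\ref{kol}) becomes
\begin{equation}
P\Big\{\sup_r|B_L(r)-W_L(r)|>\varepsilon\Big\}\leq\frac{\log(L+1)}{\varepsilon^2L},
\label{rate}
\end{equation}
for every $L$, every $k$ and all noise spectra.

Suppose next that the noise term in (\ref{auto}) is wrongly multiplied by a constant $c$, with $\sigma_\ell$ unchanged. Then $H_\ell$ is shifted by $(1-c)\sum_iN_i/(k^2\sigma_\ell)$. By (\ref{varG}) we have $k^2\sigma_\ell\leq(\ell+1/2)^{-1/2}\sum_iN_i$, so $B_L(1)$ is shifted, in absolute value, by at least
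\begin{equation}
\frac{|1-c|}{\sqrt L}\sum_{\ell=1}^L\sqrt{\ell+1/2}\geq\frac23\,|1-c|\,L .
\end{equation}
For $L=1300$ and $|1-c|=0.01$ the shift exceeds $8.66$. Consider the test that rejects when $s_2>3.308$, the $99\%$ threshold tabulated in \cite{polenta}. It can miss this error only if the unshifted $B_L(1)$ exceeds $5.35$ in absolute value. By (\ref{rate}) with $\varepsilon=2$, this has probability at most $P\{|Z|>3.35\}+\log(1301)/5200<0.003$. This accounts for the sensitivity to $1\%$ errors seen in the full sky simulations.

\section{Conclusions}
\label{sec:con}

We have recovered the analytic results of \cite{polenta} from two identities. The representation (\ref{rep}) gives the moments of the estimators and of their difference. The coupling identity (\ref{key}) gives both limit theorems, with an error determined by the multipole alone. The argument relies on Gaussian noise that is independent across harmonic modes. Partial sky coverage and anisotropic noise destroy this independence; they were examined in \cite{polenta} only numerically, and lie outside the theorem proved here.

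\appendix
\section*{Appendix}
\setcounter{section}{1}

We prove the bound $\delta_n\leq2/n$, which is used only in section~\ref{sec:fin}. It is a special case of proposition 3.1 of Ledoux, Nourdin and Peccati \cite{lnp}, which bounds the quadratic Wasserstein distance by the Stein discrepancy. In our case a direct argument is available.

Let $V$ have mean $\mu$ and a density on an open interval. Let $g$ be increasing and continuously differentiable there, with $V$ and $g(V)$ square integrable. Writing $g(V)-g(\mu)=\int_\mu^Vg'(t)\,dt$ and applying Tonelli's theorem, we obtain
\begin{equation}
\mathrm{Cov}\{V,g(V)\}=\int g'(t)\,\big\langle(V-\mu)\,1_{\{V>t\}}\big\rangle\,dt .
\label{ibp}
\end{equation}
For $t<\mu$ we have used $\langle(\mu-V)1_{\{V<t\}}\rangle=\langle(V-\mu)1_{\{V>t\}}\rangle$. When $V=Z$, the expectation inside the integral is the Gaussian density at $t$. When $V$ is $\chi^2_n$, with density $p_n$, it is $2t\,p_n(t)$, because $(2t\,p_n)'=(n-t)p_n$.

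Put $S=n+\sqrt{2n}\,T_n$. This is a smooth bijection of the real line onto $(0,\infty)$ with $S'>0$, and $X=S(Z)$ is $\chi^2_n$. Applying (\ref{ibp}) first with $(V,g)=(Z,S)$ and then with $(V,g)=(X,S^{-1})$ gives
\begin{equation}
\mathrm{Cov}\{X,Z\}=\langle S'(Z)\rangle=\langle2X/S'(Z)\rangle .
\end{equation}
By the Cauchy--Schwarz inequality, $\mathrm{Cov}\{X,Z\}\geq\langle\sqrt{2X}\rangle$. Since $|\sqrt u-1|\leq|u-1|$ for $u\geq0$, it follows that
\begin{eqnarray}
\delta_n&=&2-\frac{2\,\mathrm{Cov}\{X,Z\}}{\sqrt{2n}}\leq2-2\big\langle\sqrt{X/n}\big\rangle\nonumber\\
&=&\big\langle(\sqrt{X/n}-1)^2\big\rangle\leq\big\langle(X/n-1)^2\big\rangle=\frac2n .
\end{eqnarray}

\end{document}
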